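\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Derivation of the Optimal Gaussian Adversarial Attack\\ from the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an attacker who perturbs a noisy observation of a Gaussian label, within a mean-square budget, so as to leave as little mutual information about the label as possible. The main theorem of Yi, Mudumbai and Xu states that the optimal perturbation is jointly Gaussian with the label and the noise, and that its covariance solves a fractional program in two variables. We give a proof in which no optimization is carried out. One linear estimator, fixed before the attack is chosen, has an error that the triangle inequality bounds for all attacks at once, and the equality case is the optimal attack. This yields the theorem, the solution of the program, and uniqueness up to the budget that erases the label. A fixed estimator also gives a direct proof of the companion theorem on linear projections.
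\end{abstract}

\section{Introduction}\label{Sec:Introduction}

A small change to the input of a learning system can change its decision. To measure the part of this damage that no design can avoid, Yi, Mudumbai and Xu \cite{YMX} let an attacker minimize the mutual information between a label $U$ and a perturbed observation $X+E$. Their main result \cite[Theorem 3.1]{YMX} describes the optimal attack when $U$ is Gaussian, $X$ is $U$ plus independent Gaussian noise, and $\mbE[E^2]\le D$.

The proof in \cite{YMX} starts from an arbitrary attack and builds the best linear estimator for that attack. It applies two entropy inequalities to the residual, and describes the possible covariances by a Schur complement. What remains is a fractional program, which is solved by grid search. The variance of $E$ is taken to be exactly $D$ without argument, and the case of equality is not examined. Up to scaling, the same problem had appeared as a privacy-utility tradeoff in the work of Tripathy, Wang and Ishwar \cite[Proposition 3]{TWI}, who found its value in closed form. Their route also uses the entropy bound, followed by an optimization over vectors in $L^2$. In both arguments the lower bound depends on the attack, and so must be minimized afterwards.

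In this paper we fix the estimator first. The lower bound is then the same number for every attack, and nothing is left to minimize. The proof uses $\log t\le t-1$ and the triangle inequality. It needs no maximum-entropy theorem, no Schur complement, and no reduction to attacks that are centered, Gaussian, or of full power.

The ingredients are known. Lemma \ref{Lem:Decoder} is the variational bound of Barber and Agakov \cite{BA}, which \cite{TWI} uses to train networks. Wang et al.\ \cite{WARKM} prove, for discrete labels, a minimax theorem showing that the decoder loses nothing by moving first. Saddle points made of an affine estimator and a Gaussian law occur in Wasserstein robust estimation \cite{SNKM}. Our triangle inequality is the one behind the robust form of the square-root Lasso of Blanchet, Kang and Murthy \cite[Theorem 1]{BKM}. Certifying a rate distortion function by a dual bound is classical \cite{Berger}. None of these results is assumed below. Our contribution is the proof, and it has two parts.

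\begin{itemize}
\item We exhibit one estimator for which the variational bound and the triangle inequality are tight at the same attack. This proves \cite[Theorem 3.1]{YMX} for all budgets and all randomized attacks, and solves its program.
\item We prove \cite[Theorem 3.2]{YMX}, on linear projections, by the same method. The proof in \cite{YMX} quotes the reverse water-filling theorem \cite[Theorem 10.3.3]{CT}; ours uses convexity of the square instead.
\end{itemize}
The statements in \cite{YMX} on binary signals and on subset attacks concern other models and are not treated here.

Section \ref{Sec:Formulation} states the problem and the variational bound. Section \ref{Sec:Attacks} proves the two theorems, and Section \ref{Sec:Example} gives an example.

{\bf Notations:} For real random variables, $\ip{A}{B}=\mbE[AB]$ and $\|A\|=\sqrt{\mbE[A^2]}$. The Euclidean norm is $|\cdot|$. Logarithms are natural, and equalities between random variables hold almost surely. The variables $G,G_1,G_2,\dots$ are independent standard Gaussians, independent of $(U,X)$.

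\section{Problem Formulation}\label{Sec:Formulation}

The joint law of the label $U$ and the data $X$ is given, together with a budget $D\ge0$. An \emph{attack} is a perturbation $E$, drawn from any conditional law given $(U,X)$, with $\mbE|E|^2\le D$. The decision system sees $Y=X+E$. An attack is \emph{optimal} if it minimizes $I(U;Y)$.

Any guess for the posterior gives a lower bound on mutual information.

\begin{lemma}\label{Lem:Decoder}
Let $S$ and $Y$ be random vectors, where $S$ has a positive density $p$. Let $q(\cdot|y)$ be a positive conditional density for which $\log(q(S|Y)/p(S))$ is integrable. Then
\[
I(S;Y)\ \ge\ \mbE\log\frac{q(S|Y)}{p(S)},
\]
with equality if $q$ is the conditional density of $S$ given $Y$.
\end{lemma}

\begin{proof}
(of Lemma \ref{Lem:Decoder}) If $S$ has no conditional density given $Y$, then $I(S;Y)=\infty$. Otherwise $I(S;Y)=\mbE\log(p(S|Y)/p(S))$, and the right side minus the left side equals
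\[
\mbE\log\frac{q(S|Y)}{p(S|Y)}\ \le\ \mbE\,\frac{q(S|Y)}{p(S|Y)}-1\ \le\ 0.\qedhere
\]
\end{proof}

\section{Adversarial Attacks on Gaussian Signals}\label{Sec:Attacks}

We treat a scalar label observed in noise, and then a vector label observed through a matrix.

\subsection{The Case of a Noisy Gaussian Observation}

Part (ii) of the following theorem is \cite[Theorem 3.1]{YMX}. Part (i) is a more explicit statement, which we prove first.

\begin{theorem}\label{Thm:Scalar}
Let $U\sim\mcN(0,a^2)$ and $W\sim\mcN(0,\sigma^2)$ be independent, with $a,\sigma>0$. Let $X=U+W$ and $d=\sqrt D$.
\begin{enumerate}
\item[(i)] If $d<a$, let $s$ be the solution with $s>d$ of
\begin{equation}\label{Eq:s}
\frac{s^2}{a^2}+\frac{(s-d)^2}{\sigma^2}=1.
\end{equation}
Then $\min I(U;Y)=\log(a/s)$, and the only optimal attack is
\[
E^*=-dN,\qquad\text{where}\quad N=\frac{s}{a^2}\,U-\frac{s-d}{\sigma^2}\,W.
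\]
If $d\ge a$, the minimum is $0$. It is attained by $E^*=-U+\sqrt{D-a^2}\,G$, which is the only optimal attack when $d=a$.

\item[(ii)] For every $D\ge0$, the vector $(U,W,E^*)$ is jointly Gaussian with zero mean and covariance
\[
F=\begin{bmatrix}a^2&0&x\\0&\sigma^2&y\\x&y&D\end{bmatrix},
\]
where $(x,y)$ solves
\begin{equation}\label{Eq:Program}
\min_{x,y}\ f(x,y):=\frac{(a^2+x)^2}{a^2(a^2+\sigma^2+D+2x+2y)}
\qquad{\rm s.t.}\quad\frac{x^2}{a^2}+\frac{y^2}{\sigma^2}\le D,
\end{equation}
with $0/0$ read as $0$. Every solution $(x,y)$ of \eqref{Eq:Program} gives an optimal Gaussian attack in this way, and $\min I(U;Y)=-\frac12\log(1-f(x,y))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(of Theorem \ref{Thm:Scalar}) (i) Let $d<a$. The number $s$ exists and is unique, since on $[d,\infty)$ the left side of \eqref{Eq:s} increases from $d^2/a^2<1$ to infinity. By the definition of $N$,
\[
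\|N\|=1,\qquad\ip{N}{U}=s,\qquad\ip{N}{X}=d.
\]
Substitute $W=X-U$ in that definition and solve for $U$. As $s>d$, this gives $U=cX+rN$ with constants $c,r>0$. Taking the inner product with $N$ gives $s=cd+r$. Hence every attack satisfies
\begin{equation}\label{Eq:Triangle}
\|U-cY\|=\|rN-cE\|\ \le\ r+c\|E\|\ \le\ s.
\end{equation}
Equality throughout requires $-E$ to be a nonnegative multiple of $N$ of norm $d$, that is, $E=E^*$. Lemma \ref{Lem:Decoder}, with $q(\cdot|y)$ the density of $\mcN(cy,s^2)$, now gives
\begin{equation}\label{Eq:Bound}
I(U;Y)\ \ge\ \log\frac as+\frac12-\frac{\|U-cY\|^2}{2s^2}\ \ge\ \log\frac as,
\end{equation}
and the second inequality is strict unless $E=E^*$. When $E=E^*$, the jointly Gaussian variables $Y=X-dN$ and $N$ are uncorrelated, hence independent, and $U=cY+sN$. So $q$ is the true posterior, and both inequalities in \eqref{Eq:Bound} are equalities.

Let $d\ge a$. Then $X+E^*=W+\sqrt{D-a^2}\,G$ is independent of $U$, so the minimum is $0$. Any optimal attack has $\ip{U}{Y}=0$, so $\ip{U}{E}=-a^2$ and $\|E+U\|^2\le D-a^2$. For $d=a$ this forces $E=-U$.

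(ii) For each feasible $(x,y)$, the attack
\[
E_{x,y}=\frac{x}{a^2}\,U+\frac{y}{\sigma^2}\,W+\Big(D-\frac{x^2}{a^2}-\frac{y^2}{\sigma^2}\Big)^{1/2}G
\]
makes $(U,W,E_{x,y})$ a zero-mean Gaussian vector with covariance $F$. The Gaussian pair $(U,X+E_{x,y})$ has squared correlation $f(x,y)$, and therefore mutual information $-\frac12\log(1-f(x,y))$. (In the case $0/0$, the second variable is $0$.) This family contains $E^*$, at $(x,y)=(-ds,\,d(s-d))$ if $d<a$ and at $(-a^2,0)$ if $d\ge a$. Since $E^*$ is optimal among all attacks, $E_{x,y}$ is optimal exactly when $(x,y)$ minimizes $f$.
\end{proof}

Theorem \ref{Thm:Scalar} has a simple reading. The defender commits to the estimate $cY$, whose error on clean data is $rN$, and the attacker's best reply is to spend the whole budget enlarging that error. The conditions $\|N\|=1$ and $\ip{N}{X}=d$ make the error independent of what the defender then sees; this is where \eqref{Eq:s} comes from. Solving that quadratic equation gives the value known from \cite{TWI}:
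\[
\min I(U;Y)=\log\frac{a^2+\sigma^2}{a\sqrt D+\sigma\sqrt{a^2+\sigma^2-D}},\qquad 0\le D\le a^2.
\]
The range of uniqueness cannot be enlarged. If $D>a^2$, then $-U+B$ is optimal for every $B$ independent of $(U,W)$ with $\|B\|^2\le D-a^2$, Gaussian or not. In that range, the Gaussianity asserted in \cite{YMX} must be read as the existence of a Gaussian optimizer.

\subsection{The Case of Linear Projections}

The next result is \cite[Theorem 3.2]{YMX}, with two misprints corrected. The budget threshold is printed there as $\sum_i\sigma_i$, and the variable independent of $\Lambda_i$ is printed as $S_i-\Lambda_i$ in our notation.

\begin{theorem}\label{Thm:Projection}
Let $U\sim\mcN(0,I_m)$ and $X=HU$, where $H\in\mbR^{n\times m}$ has rank $k$ and compact singular value decomposition $H=QCV^T$, with $C={\rm diag}(\sigma_1,\dots,\sigma_k)$. Put $S=CV^TU$. If $0<D\le\sum_i\sigma_i^2$, there is $\tau>0$ such that the numbers $D_i=\min(\tau,\sigma_i^2)$ sum to $D$, and
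\[
\min I(U;Y)=\frac12\sum_{i=1}^k\log\frac{\sigma_i^2}{D_i}.
\]
The minimum is attained by an attack $E^*=Q\Lambda$ in which the $\Lambda_i\sim\mcN(0,D_i)$ are independent and $S_i+\Lambda_i$ is independent of $\Lambda_i$. If $D\ge\sum_i\sigma_i^2$, the minimum is $0$, attained by $E^*=-HU$.
\end{theorem}

\begin{proof}
(of Theorem \ref{Thm:Projection}) The last claim holds because $\mbE|HU|^2=\sum_i\sigma_i^2$. In the other case, $\tau$ exists by continuity. The $S_i\sim\mcN(0,\sigma_i^2)$ are independent. Put $c_i=D_i/\tau\in(0,1]$, and note that $c_i=1$ or $D_i=\sigma_i^2$ for each $i$.

For any attack, let $\Lambda=Q^TE$ and $T=Q^TY=S+\Lambda$, so that $\sum_i\|\Lambda_i\|^2\le D$. The estimate $c_iT_i$ of $S_i$ has error $Z_i=(1-c_i)S_i-c_i\Lambda_i$. By convexity of the square,
\[
\|Z_i\|^2\le(1-c_i)\sigma_i^2+c_i\|\Lambda_i\|^2=D_i\Big(1+\frac{\|\Lambda_i\|^2-D_i}{\tau}\Big).
\]
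Thus $\sum_i\|Z_i\|^2/D_i\le k$. Apply Lemma \ref{Lem:Decoder} with $q$ the product of the densities $\mcN(c_iT_i,D_i)$. Since $S$ is a function of $U$,
\[
I(U;Y)\ge I(S;Y)\ge\frac12\sum_{i=1}^k\Big(\log\frac{\sigma_i^2}{D_i}+1-\frac{\|Z_i\|^2}{D_i}\Big)\ge\frac12\sum_{i=1}^k\log\frac{\sigma_i^2}{D_i}.
\]

For equality, take the usual Gaussian test channel: $E^*=Q\Lambda$ with
\[
\Lambda_i=-\frac{D_i}{\sigma_i^2}\,S_i+\Big(D_i-\frac{D_i^2}{\sigma_i^2}\Big)^{1/2}G_i.
\]
Then $\|\Lambda_i\|^2=D_i$ and $\ip{T_i}{\Lambda_i}=0$. The Gaussian pairs $(T_i,\Lambda_i)$ are independent, so $\Lambda$ is independent of $Y=QT$. Also $T_i=0$ whenever $c_i<1$, so $S_i=c_iT_i-\Lambda_i$ for every $i$. Hence $q$ is the true posterior and $\|Z_i\|^2=D_i$. Finally, $Y$ depends on $U$ only through $S$, so $I(U;Y)=I(S;Y)$.
\end{proof}

As in the scalar case, a single decoder guarantees the optimal value against every attack. It keeps the components above the level $\tau$ and shrinks each of the others by the factor $\sigma_i^2/\tau$.

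\section{A Numerical Example}\label{Sec:Example}

Theorem \ref{Thm:Scalar} can be checked by hand for $a=4$, $\sigma=3$ and $D=9$. Here $s=96/25$, $c=7/25$ and $r=3$, and
\[
E^*=\frac{-18U+7W}{25},\qquad X+E^*=\frac{7U+32W}{25}.
\]
The attack has power $(72^2+21^2)/25^2=9$. It leaves a signal-to-noise ratio of $(7/24)^2$, so the mutual information is $\log(25/24)=\log(a/s)$. The corresponding point of \eqref{Eq:Program} is $(x,y)=(-288/25,\,63/25)$, where $f=(7/25)^2$ and $-\frac12\log(1-f)$ is again $\log(25/24)$.

\end{document}
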